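# On the Limits of Adaptivity in Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many adaptively chosen entries are needed to approximate a $d\times n$ matrix $X$, $d\le n$, whose columns are $\mu$-incoherent? Krishnamurthy and Singh showed that $O(nr\mu\epsilon^{-4}\log^2 n)$ entries yield a rank $r$ matrix whose Frobenius error is within $\epsilon\|X\|_F$ of optimal, and asked for a lower bound. We prove that for $r\ge2$, with error measured in expectation, the minimax sample complexity is
$$\Theta\left(\min\left\{nd,\ \ n\mu\log\frac1\epsilon+\frac{nr}{\epsilon}+\frac{r\mu}{\epsilon^2}\right\}\right).$$
The lower bound holds for all $n,d,\mu$, all $r\ge2$ and all $\epsilon\le1/100$. A new polynomial time algorithm matches it up to a universal constant whenever $(r/\epsilon)\log(1/\epsilon)\le n$, and up to $O(\sqrt{\log(1/\epsilon)})$ otherwise. We also show that every algorithm that samples in two passes, as theirs does, can be polynomially worse than optimal.

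## 1 Introduction

When each entry of a data matrix requires its own measurement, the cost of a low rank approximation is the number of entries observed. If a few unknown columns carry most of the energy, a sampling pattern fixed in advance will mostly miss them. An adaptive procedure can first locate these columns and then concentrate on them.

Krishnamurthy and Singh [10] made this precise. Assuming only that each column has coherence at most $\mu$, their two-pass algorithm finds a rank $r$ matrix $\hat X$ with
$$\|X-\hat X\|_F\le\|X-X_r\|_F+\epsilon\|X\|_F \tag{1}$$
from $O(nr\mu\epsilon^{-4}\log^2n)$ entries. They left open the problem of proving a lower bound for adaptive algorithms.

We answer this question. The true complexity is a sum of three costs, none of which involves the product $nr\mu$ or a logarithm of the dimension. Our contributions are as follows.

1. We give an algorithm that achieves (1) in expectation from $O(n\mu\log(1/\epsilon)+nr/\epsilon+r\mu/\epsilon^2)$ entries when $(r/\epsilon)\log(1/\epsilon)\le n$. It needs no spectral gap and no noise model, and its output has rank at most $r$.
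2. We prove that every adaptive algorithm must pay each of these three costs, unless it reads a constant fraction of the matrix.
3. We prove that two passes do not suffice to reach the optimum. On a family of $n\times n$ problems of complexity $\Theta(n^{4/3}\log n)$, every two-pass algorithm needs $\Omega(n^{3/2})$ entries.

After fixing notation, we review related work in Section 2. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open. Two technical lemmas are proved in the appendix.

### 1.1 Preliminaries

Let $1\le r\le d\le n$ and $1\le\mu\le d$. Let $\mathcal X_\mu$ be the set of real $d\times n$ matrices whose columns satisfy $d\|x_j\|_\infty^2\le\mu\|x_j\|_2^2$.

An algorithm with budget $M$ knows the parameters, may be randomized, reads at most $M$ entries adaptively, and returns a matrix $\hat X$ of rank at most $r$. We write $M^\star(\epsilon)$ for the least budget with which some algorithm satisfies
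$$\mathbb E\|X-\hat X\|_F\le\|X-X_r\|_F+\epsilon\|X\|_F\qquad\text{for all }X\in\mathcal X_\mu .$$
The letters $c,C$ denote positive universal constants. We abbreviate
$$\ell=\log(1/\epsilon),\qquad s=r/\epsilon .$$

For a matrix $Z$ with singular values $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, padded with zeros, $Z_r$ is a rank $r$ truncated SVD. Put $\tau(Z)=\|Z-Z_r\|_F$ and $\|Z\|_{(r)}=\|Z_r\|_F$. The latter is a unitarily invariant norm. The letters $P,Q$ denote orthogonal projectors, and $P^\perp=I-P$. We use the following standard facts.

- $\sigma_a(PZQ)\le\sigma_a(Z)$ for all $a$.
- $\|EV\|_F\le\|E\|_{(r)}$ if $V$ has at most $r$ columns and they are orthonormal.
- For $k\ge r$ and $\operatorname{rank}\Delta\le k$, we have $\langle E,\Delta\rangle\le\sqrt{k/r}\,\|E\|_{(r)}\|\Delta\|_F$. In particular, $\|\Delta\|_F\le\sqrt{k/r}\,\|\Delta\|_{(r)}$.
- Mirsky's inequality [12]: $\sum_{a\in I}(\sigma_a(Z+E)-\sigma_a(Z))^2\le\|E\|_{(r)}^2$ whenever $|I|\le r$.

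For $P\neq0$, the leverage distribution is $\pi_i(P)=\|Pe_i\|_2^2/\operatorname{rank}P$. Finally, $\Pi(Z)=Z/\max\{1,\|Z\|_F\}$ is the projection onto the Frobenius unit ball. It preserves rank and does not increase the distance to any point of that ball.

## 2 Related Work

The closest result is that of [10]. Under the same assumption, Wang and Singh [15] select $O(r/\epsilon^2)$ columns with a good span from $\tilde O(n\mu+dr/\epsilon^2)$ entries. Their bound for reconstructing the matrix is again $\tilde O(nr\mu/\epsilon^4)$. We know of no earlier matching bounds for this class.

Sublinear algorithms are better understood for structured inputs. For distance matrices, Indyk, Vakilian, Wagner and Woodruff [9] combine norm sampling [7] with active regression [5]. They give an $O(nr/\delta)$ bound for excess *squared* error $\delta\|X\|_F^2$, and a matching lower bound when $r/\delta=O(\min\{d,n^{1/3}\})$. Our $nr/\epsilon$ lower bound shares their idea of embedding many majority-type problems, but its proof is different and has no such restriction.

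For positive semidefinite matrices, Bakshi, Chepurko and Woodruff [1] obtain relative error from $\tilde O(nr/\epsilon)$ entries. Like them, we first find subspaces of dimension about $r/\epsilon$ and then solve a small problem inside them. Their construction of the subspaces relies on semidefiniteness.

Several of our tools are borrowed. The column norm estimates come from [10]. Sampling columns by their residual norms is due to Deshpande, Rademacher, Vempala and Wang [6], and sampling squared residual entries is the pivot rule of [8]. Rejection sampling is a familiar way to produce length-squared samples [13]; see also [3] for producing them from entry queries. Zeroing entries that are large relative to their row and column weights comes from Bhattacharjee et al. [2]. Entry sampling by row and column norms appears in [4], where the whole matrix is read.

## 3 Results

We begin with the algorithm, then give the necessary conditions and compare with earlier guarantees.

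### 3.1 Low Rank Approximation

The algorithm uses incoherence only to obtain an *envelope*. After its first step it has entry access to a rescaled and slightly modified matrix $A$, and it knows numbers $w_{ij}\ge A_{ij}^2$ that sum to $\mu/2$. It then relies on two subroutines.

**Probe$(B)$.** The input is a known matrix with $\|B\|_F\le1$. Choose $(i,j)$ with probability $(w_{ij}+B_{ij}^2)/(2\mu)$, and do nothing with the remaining probability. Read $A_{ij}$, and declare a *hit* at $(i,j)$ with probability $(A_{ij}-B_{ij})^2/(2w_{ij}+2B_{ij}^2)$. A probe reads at most one entry, and
$$\mathbb P(\text{hit at }(i,j))=\frac{(A_{ij}-B_{ij})^2}{4\mu}. \tag{2}$$

**Core$(P,Q,k)$.** This estimates $PAQ$ for projectors of rank at most $k$, using distributions $\bar p,\bar q$ computed in Step 4 below. If $P=0$ or $Q=0$, return $0$. Otherwise set $p=(\bar p+\pi(P))/2$ and $q=(\bar q+\pi(Q))/2$. For any matrix $Z$, define
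$$Z^\circ_{ij}=Z_{ij}\,\mathbf 1\big\{|Z_{ij}|\le s\sqrt{p_iq_j/k}\big\}.$$
Draw $N=\lceil s^2\ell\rceil$ independent pairs $(i_t,j_t)$ from $p\otimes q$, and return
$$\frac1N\sum_{t=1}^N\frac{A^\circ_{i_tj_t}}{p_{i_t}q_{j_t}}\,Pe_{i_t}e_{j_t}^TQ .$$

**Algorithm 1.** Every step uses fresh randomness.

1. *Envelope.* Read $m=\lceil16\mu\ell\rceil$ uniform entries of each column, with replacement. Let $\hat c_j$ be $d/m$ times the sum of their squares, and let $F=2(\sum_j\hat c_j)^{1/2}$. If $F=0$, return $0$. Set $w_{ij}=2\mu\hat c_j/(dF^2)$. Define $A_{ij}=X_{ij}/F$ if $(X_{ij}/F)^2\le w_{ij}$, and $A_{ij}=0$ otherwise.

2. *Coarse approximation.* Start with $B=0$. For $t=1,\dots,\lceil2\log_2(1/\epsilon)\rceil$:
   - Run Probe$(B)$ $\lceil64r\mu2^t\rceil$ times. Read the columns of $A$ through the first $64r$ hits, or through all hits if there are fewer. Let $P$ project onto the span of these columns and the columns of $B$.
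   - Draw $m'=64\cdot65\,r$ independent rows $i_1,\dots,i_{m'}$ from $\pi(P)$ and read them. Set
   $$\tilde B=B+\frac1{m'}\sum_{u=1}^{m'}\frac{Pe_{i_u}e_{i_u}^T(A-B)}{\pi_{i_u}(P)},$$
   with $\tilde B=0$ if $P=0$. Replace $B$ by $\Pi(\tilde B_r)$.

3. *Subspaces.* Run Probe$(B)$ $\lceil4r\mu/\epsilon^2\rceil$ times, obtaining $H$ hits. Put
$$h=\min\big\{H,\lfloor\sqrt{r(H+1)}\rfloor,\lfloor s\rfloor\big\},\qquad k=r+h .$$
Read the columns and rows through the first $h$ hits. Let $P$ project onto the span of these columns and the columns of $B$. Define $Q$ likewise from the rows.

4. *Weights.* Run Probe$(0)$ $L_0=\lceil64n\mu\ell\rceil$ times. If row $i$ receives $a_i$ hits, put $\alpha_i=1/n+8\mu a_i/L_0$ and $\bar p_i=\alpha_i/\sum_{i'}\alpha_{i'}$. Define $\bar q$ likewise from the columns.

5. *Rank reduction.* Let $Y=\mathrm{Core}(P,Q,k)$. Let $P',Q'$ project onto the left and right singular vectors of $Y$ with singular value greater than $\sigma_r(Y)/4$. Put $k'=\max\{r,\operatorname{rank}P'\}$ and $Y'=\mathrm{Core}(P',Q',k')$. Return $\hat X=F\,\Pi(Y'_r)$.

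Two choices are responsible for the $nr/\epsilon$ term. First, the number of hits in Step 3 measures the residual, so $k$ adapts to the unknown $\tau(A)$. Second, the core is estimated twice. Truncation is most sensitive to noise when $\sigma_r$ is large. In that case few singular values beyond the first $r$ can be comparable to $\sigma_r$, so the second estimate lives in a smaller space and is more accurate.

**Theorem 1.** *For $0<\epsilon\le1/3$ and $X\in\mathcal X_\mu$, Algorithm 1 returns a matrix of rank at most $r$ with*
$$\mathbb E\|X-\hat X\|_F\le\|X-X_r\|_F+C\epsilon\|X\|_F .$$
*On every run, the number of entries it reads is at most*
$$C\left(n\mu\log\frac1\epsilon+\frac{nr}\epsilon+\frac{r\mu}{\epsilon^2}+\frac{r^2}{\epsilon^2}\log\frac1\epsilon\right).$$

The algorithm uses only sampling, matrix products and SVDs, so it runs in time polynomial in $n$ and $1/\epsilon$.

### 3.2 Necessary Conditions for Matrix Approximation

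**Theorem 2.** *For $2\le r\le d\le n$, $1\le\mu\le d$ and $0<\epsilon\le1/100$,*
$$M^\star(\epsilon)\ge c\,\Phi,\qquad\text{where}\quad\Phi=\min\left\{nd,\ n\mu\log\frac1\epsilon+\frac{nr}\epsilon+\frac{r\mu}{\epsilon^2}\right\}.$$
*With the factor $\log(1/\epsilon)$ removed, the bound also holds for algorithms that only satisfy (1) with probability $9/10$.*

The first term is the cost of finding the columns that carry the energy. The second is the cost of estimating $r$ noisy coefficients in each column. The third is the cost of finding weak components hidden beneath a strong one.

**Corollary 3.** *Under the assumptions of Theorem 2,*
$$c\,\Phi\le M^\star(\epsilon)\le C\sqrt{\log(1/\epsilon)}\,\Phi .$$
*If $(r/\epsilon)\log(1/\epsilon)\le n$, then $M^\star(\epsilon)=\Theta(\Phi)$.*

*Proof.* Either read the whole matrix or apply Theorem 1 with $\epsilon/C$. The only term not present in $\Phi$ is $s^2\ell$. It is at most $ns$ when $s\ell\le n$. In general, $\min\{nd,s^2\ell\}\le\sqrt{nd\,s^2\ell}\le ns\sqrt\ell$. ∎

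Each term dominates somewhere. The third is perhaps the least expected. For $d=n$, $r=2$ and $\mu=1/\epsilon=n^{2/3}$, the first two terms are $O(n^{5/3}\log n)$, yet $\Omega(n^2)$ entries are necessary.

A *two-pass* algorithm reads one set of entries chosen in advance, and then a second set chosen from the values seen.

**Proposition 4.** *Let $r\ge2$ and $\epsilon\le1/10$. A two-pass algorithm that satisfies (1) with probability $9/10$ for every $X\in\mathcal X_\mu$ has budget*
$$M\ge c\sqrt n\,\min\{d,\mu/\epsilon^2\}.$$

For $d=n$, $r=2$ and $\mu=1/\epsilon=n^{1/3}$, this is $\Omega(n^{3/2})$, whereas $M^\star=\Theta(n^{4/3}\log n)$.

### 3.3 Comparison with Earlier Guarantees

Part of the gap to [10] lies in their analysis. Lemma 6(b) below gives $\|X-\tilde X_r\|_F\le\tau(X)+4\sqrt r\|\tilde X-X\|_2$ for any $\tilde X$. With their spectral norm estimate, this improves their own bound to $\tilde O(nr\mu/\epsilon^2)$. Proposition 4 shows that no analysis can make their algorithm optimal throughout.

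One could also feed their norm estimates into a method for additive squared error, such as those of [7, 9]. When $X$ is close to rank $r$, however, (1) requires excess squared error of order $\epsilon^2\|X\|_F^2$. A guarantee of the form $nr/\delta$ therefore yields at best $\tilde O(n\mu+nr/\epsilon^2)$. At fixed $r$ and $\mu$, Theorem 1 improves on this by a factor $1/\epsilon$. It extends the accuracies attainable with $o(nd)$ entries from about $d^{-1/2}$ to about $d^{-1}$.

## 4 Proofs

### 4.1 Proof of Theorem 1

Steps 1 and 4 read $O(n\mu\ell)$ entries. Step 2 reads $O(r\mu/\epsilon^2+nr\ell)$, Step 3 reads $O(r\mu/\epsilon^2+ns)$, and Step 5 reads $O(s^2\ell)$. Since $\ell\le1/\epsilon$, the sample bound follows.

For the error, the main task is to show that, conditionally on any outcome of Step 1 with $\|A\|_F\le1$,
$$\mathbb E\|A-Y_r'\|_F^2\le\tau^2+C(\epsilon\tau+\epsilon^2),\qquad\tau:=\tau(A). \tag{3}$$

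**Step 1: reduction to (3).** Assume $X\ne0$. For a nonzero column, the sampled values $dX_{ij}^2/(\mu\|x_j\|_2^2)$ lie in $[0,1]$ and have mean $1/\mu$. The Chernoff bound (Appendix C) gives
$$\mathbb P\big(\hat c_j<\|x_j\|_2^2/2\big)\le e^{-m/(8\mu)}\le\epsilon^2 .$$
Let $b$ be the total squared norm of the columns underestimated in this way. Then $\mathbb Eb\le\epsilon^2\|X\|_F^2$. No other column has a nonzero entry zeroed, so $\|X-FA\|_F^2\le b$.

If $b\le\|X\|_F^2/2$, then $F\ge\|X\|_F$. Hence $F<\|X\|_F$ has probability at most $2\epsilon^2$. On that event the error is at most $2\|X\|_F$, because $\|\hat X\|_F\le F$.

On the complementary event, $\|A\|_F\le1$. By (3) and Jensen's inequality, the conditional expected error is at most
$$\sqrt b+F\,(\tau(A)+C\epsilon)\le\tau(X)+2\sqrt b+C\epsilon F .$$
Since $\mathbb EF^2=4\|X\|_F^2$, the theorem follows. We now fix the outcome of Step 1 and prove (3).

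**Two lemmas.** The first adapts the variance calculation of [6, 7] to a random number of samples.

**Lemma 5.** *Fix $B$ with $\|B\|_F\le1$, and let $\rho=\|A-B\|_F^2$. Suppose $L$ probes produce $H$ hits, and let $h\le H$ be a function of $H$. Form $P,Q$ from $B$ and the first $h$ hits as in Step 3. Then*
$$\mathbb E\frac\rho{H+1}\le\frac{4\mu}L,\qquad
\max\big\{\mathbb E\|P^\perp A_r\|_F^2,\ \mathbb E\|A_rQ^\perp\|_F^2\big\}\le\mathbb E\frac{r\rho}{h+1}.$$

*Proof.* The case $\rho=0$ is immediate. Otherwise, by (2), $H$ is binomial with success probability $x=\rho/(4\mu)$. Thus $\mathbb E(H+1)^{-1}\le1/((L+1)x)$, which is the first claim.

Let $R=A-B$. Given $H$, the columns $j_1,\dots,j_h$ of the first $h$ hits are independent with law $\nu_j=\|Re_j\|_2^2/\rho$. For a unit vector $v$, the vectors $y_t=Re_{j_t}v(j_t)/\nu_{j_t}$ have mean $Rv$ and second moment at most $\rho$. Both $Bv$ and the $y_t$ lie in the range of $P$. Therefore, given $H$,
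$$\mathbb E\|P^\perp Av\|_2^2\le\mathbb E\Big\|Rv-\frac1{h+1}\sum_{t\le h}y_t\Big\|_2^2\le\frac{\|Rv\|_2^2+h\rho}{(h+1)^2}\le\frac\rho{h+1}.$$
Sum over the top $r$ right singular vectors of $A$. The argument for $Q$ is symmetric. ∎

The second lemma is deterministic and is proved in Appendix A.

**Lemma 6.**

*(a) For any $Z,P,Q$ and $0\le q\le r$,*
$$\|PZQ\|_{(r)}^2\ge\|Z_q\|_F^2-2\big(\|P^\perp Z_q\|_F^2+\|Z_qQ^\perp\|_F^2\big).$$

*(b) If $Y=K+E$, then*
$$\|K-Y_r\|_F^2\le\tau(K)^2+8\|E\|_{(r)}\big(\|K-K_r\|_{(r)}+\|E\|_{(r)}\big).$$

*(c) Let $k\ge r$, and let $Y=K+E$, where $Y$ and $E$ have rank at most $k$. Form $P',Q',k'$ from $Y$ as in Step 5, and put $K'=P'KQ'$. Then*
$$\|K\|_{(r)}^2-\|K'\|_{(r)}^2\le33\|E\|_{(r)}^2,\qquad
\sqrt{\tfrac{k'}r}\,\|K'-K'_r\|_{(r)}\le5\tau(K)+5\sqrt{\tfrac kr}\,\|E\|_{(r)} .$$

**Step 2.** Let $\rho_t=\|A-B\|_F^2$ after round $t$, and condition on the first $t-1$ rounds. The row spaces of $A_r$ and $A-A_r$ are orthogonal, so Lemma 5 gives
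$$\mathbb E\|P^\perp A\|_F^2\le\tau^2+\mathbb E\|P^\perp A_r\|_F^2\le\tau^2+\frac{\rho_{t-1}}{64}+\frac{2^{-t}}{16}.$$
Given $P$, which has rank at most $65r$, the matrix $\tilde B$ has mean $PA$, and
$$\mathbb E\|\tilde B-PA\|_F^2\le\frac{\operatorname{rank}P}{m'}\,\rho_{t-1}\le\frac{\rho_{t-1}}{64}.$$
Hence $\mathbb E\|A-\tilde B\|_F^2\le\tau^2+\rho_{t-1}/32+2^{-t}/16$.

By optimality of $\tilde B_r$, we have $\|A-\tilde B_r\|_F\le2\|A-\tilde B\|_F+\tau$. Squaring and removing the conditioning gives
$$\mathbb E\rho_t\le10\tau^2+\tfrac14\mathbb E\rho_{t-1}+2^{-t-1}.$$
Since $\rho_0\le1$, induction yields $\mathbb E\rho_t\le14\tau^2+2^{-t}$. The final residual $\rho$ therefore satisfies
$$\bar\rho:=\mathbb E\rho\le14\tau^2+\epsilon^2,\qquad\rho\le4. \tag{4}$$

**Step 3.** Put $K=PAQ$. The definition of $h$ implies
$$\frac1{h+1}\le\frac1{H+1}+\frac1{\sqrt{r(H+1)}}+\frac1s .$$
Given $B$, Lemma 5 shows that $\mathbb E[r\rho/(H+1)]\le\epsilon^2$. By Jensen's inequality, $\mathbb E[r\rho/(h+1)]\le\epsilon^2+\epsilon\sqrt\rho+\epsilon\rho$. Combining Lemma 6(a) with $q=r$, Lemma 5 and (4), we obtain
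$$\mathbb E\big[\|A\|_{(r)}^2-\|K\|_{(r)}^2\big]\le4\big(\epsilon^2+\epsilon\sqrt{\bar\rho}+\epsilon\bar\rho\big)\le C(\epsilon\tau+\epsilon^2). \tag{5}$$
Both projectors have rank at most $k$, and $r\le k\le2s$. Moreover $\mathbb EH\le2r\bar\rho/\epsilon^2$, so
$$\mathbb E[k/r]\le1+\sqrt{(\mathbb EH+1)/r}\le C(1+\tau/\epsilon). \tag{6}$$

**Step 4.** Call row $i$ *good* if $\|e_i^TA\|_2^2\le5\bar p_i$, and define good columns likewise.

If $\|e_i^TA\|_2^2\le1/n$, then $\alpha_i\ge\|e_i^TA\|_2^2$ always. Otherwise $\mathbb Ea_i\ge16\ell$, and the same inequality fails with probability at most $e^{-2\ell}=\epsilon^2$.

The total number of hits has mean at most $L_0/(4\mu)$. It exceeds $L_0/(2\mu)$ with probability at most $e^{-L_0/(12\mu)}\le\epsilon^2$, and otherwise $\sum_i\alpha_i\le5$. So each row is good with probability at least $1-2\epsilon^2$, and the same holds for each column.

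Write $A=G+D$, where $G$ keeps exactly the entries whose row and column are both good. Then
$$\eta^2:=\epsilon^2+\|D\|_F^2\qquad\text{satisfies}\qquad\mathbb E\eta^2\le5\epsilon^2. \tag{7}$$
Step 4 does not use Steps 2 and 3, so $\eta$ is independent of $k$. The next lemma is proved in Appendix B.

**Lemma 7.** *Fix the outcome of Step 4. If $P,Q$ have rank at most $k$ and $r\le k\le2s$, then*
$$\mathbb E\|\mathrm{Core}(P,Q,k)-PAQ\|_{(r)}^2\le C\eta^2k/r .$$

**Step 5.** Since $Y=PYQ$, we have $K':=P'KQ'=P'AQ'$ and $r\le k'\le k$. Put $E=Y-K$ and $E'=Y'-K'$. Because $Y'_r=P'Y'_rQ'$, the Pythagorean identity gives
$$\|A-Y_r'\|_F^2-\tau^2=\big(\|A\|_{(r)}^2-\|K\|_{(r)}^2\big)+\big(\|K\|_{(r)}^2-\|K'\|_{(r)}^2\big)+\big(\|K'-Y'_r\|_F^2-\tau(K')^2\big).$$
The first bracket is controlled by (5). Conditionally on Steps 1–4, Lemmas 6(c) and 7 bound the expectation of the second by $C\eta^2k/r$.

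For the third, condition also on $Y$. Lemmas 6(b) and 7 bound its expectation by
$$C\Big(\eta\sqrt{\tfrac{k'}r}\,\|K'-K'_r\|_{(r)}+\eta^2\tfrac{k'}r\Big)\le C\Big(\eta\tau+\eta\sqrt{\tfrac kr}\,\|E\|_{(r)}+\eta^2\tfrac kr\Big),$$
where we used Lemma 6(c) and $\tau(K)\le\tau$. Averaging over $Y$ with Lemma 7 leaves $C(\eta\tau+\eta^2k/r)$.

Finally, (6), (7) and independence give $\mathbb E[\eta\tau+\eta^2k/r]\le C(\epsilon\tau+\epsilon^2)$. This proves (3). ∎

### 4.2 Proof of Theorem 2

We use one input distribution for each term. The maximum of the three resulting bounds is at least $c\Phi$. For each distribution we may fix the algorithm's random choices by averaging, so it suffices to consider deterministic algorithms.

The excess error is nonnegative. By Markov's inequality, expected excess at most $\epsilon\|X\|_F$ implies (1) at accuracy $10\epsilon$ with probability $9/10$. In the first two constructions we therefore assume only that (1) holds with probability $9/10$, for some $\epsilon\le1/10$.

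**The term $nr/\epsilon$.** With $C_0$ as in Appendix C, set
$$\gamma^2=\min\big\{1,\ \max\{7\epsilon,\ 10^4C_0^2\,r/d\}\big\}.$$
Split the rows into $r$ bands of size at most $2d/r$. A *cell* is the intersection of a band and a column. Give each cell an independent uniform sign $\xi$, and fill it with independent $\pm1$ entries of mean $\gamma\xi$. Every column has coherence $1$, and $\|X\|_F^2=nd$.

The matrix $S=\mathbb E[X\mid\xi]$ has rank at most $r$, and $\|S\|_F^2=\gamma^2nd$. With probability at least $9/10$,
$$\sqrt r\,\|X-S\|_2\le\|S\|_F/10. \tag{8}$$
Indeed, $X=S$ if $\gamma=1$. Otherwise (8) follows from $\mathbb E\|X-S\|_2\le C_0\sqrt n$ and Markov's inequality.

Suppose that (1) and (8) both hold. Then $\|X\|_{(r)}\ge\langle X,S\rangle/\|S\|_F\ge0.9\|S\|_F$. As $\gamma^2\ge7\epsilon$,
$$2\langle X,\hat X\rangle-\|\hat X\|_F^2=\|X\|_F^2-\|X-\hat X\|_F^2\ge0.81\|S\|_F^2-3\epsilon nd\ge0.36\|S\|_F^2 .$$
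Let $Z=\hat X/\|\hat X\|_F$, with $Z=0$ if $\hat X=0$. The last display forces $\langle X,Z\rangle\ge0.6\|S\|_F$. Since $Z$ has rank at most $r$, (8) gives $\langle S,Z\rangle\ge0.5\|S\|_F$.

This happens with probability at least $0.8$, and $\langle S,Z\rangle\ge-\|S\|_F$ always. The matrix $Z$ is a function of the transcript $\mathcal T$ of the algorithm, so
$$0.2\|S\|_F\le\mathbb E\langle S,Z\rangle\le\big(\mathbb E\|\mathbb E[S\mid\mathcal T]\|_F^2\big)^{1/2}. \tag{9}$$

The likelihood of a transcript factors over cells, so the signs remain independent under the posterior. Suppose a sign has posterior mean $z$ with $|z|<1$. A fresh entry of its cell takes the value $y\in\{\pm1\}$ with probability $(1+\gamma zy)/2$, and changes the mean to $(z+\gamma y)/(1+\gamma zy)$. This martingale increment has variance
$$\frac{\gamma^2(1-z^2)^2}{1-\gamma^2z^2}\le\gamma^2 .$$
If $|z|=1$, nothing changes. After $M$ queries, the squared posterior means thus have expected sum at most $\gamma^2M$.

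Now (9) gives $0.04\gamma^2nd\le\gamma^2\cdot(2d/r)\cdot\gamma^2M$, that is,
$$M\ge\frac{nr}{50\gamma^2}\ge\max\left\{\frac{nr}{50},\ c\min\Big\{nd,\frac{nr}\epsilon\Big\}\right\}. \tag{10}$$

**The term $r\mu/\epsilon^2$.** Let $d',n'$ be the largest powers of two not exceeding $d,n$. Let $a$ be the least power of two with
$$a\ge\max\left\{1,\frac{8\epsilon^2nd}{\mu(r-1)}\right\},\qquad\text{and put}\quad g=\left\lfloor\frac{d'n'}{a(r-1)}\right\rfloor .$$
We claim that
$$M+r-1\ge g(r-1)/25. \tag{11}$$
This is trivial if $g=0$. Otherwise, tile a $d'\times n'$ submatrix by rectangles of area $a$, and form $r-1$ disjoint groups of $g$ rectangles. Independently in each group, mark one uniformly random rectangle.

Let $X$ equal $-\sqrt\mu$ on the marked rectangles and $1$ elsewhere. Then $X$ has rank at most $r$. Its entries have magnitude between $1$ and $\sqrt\mu$, so $X\in\mathcal X_\mu$. If (1) holds, then
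$$\|X-\hat X\|_F^2\le\epsilon^2\big(nd+\mu a(r-1)\big)\le\mu a(r-1)/4 .$$

In each group, guess a rectangle on which $\hat X$ has the smallest average. If the guess is wrong, the guessed and marked rectangles together contribute at least $a(1+\sqrt\mu)^2/2\ge\mu a/2$ to the squared error. So (1) implies that at least half of the guesses are correct. Append one query in each guessed rectangle. The extended algorithm makes at most $M+r-1$ queries, and it touches at least $0.45(r-1)$ marked rectangles in expectation.

On the other hand, fix a group and the marks in all other groups. Until the remaining mark is touched, the run coincides with the run on the matrix without that mark. The mark is therefore among the first $\lfloor g/8\rfloor$ distinct rectangles visited in its group with probability at most $1/8$. At most $8(M+r-1)/g$ groups have more than $g/8$ rectangles visited. Hence
$$0.45(r-1)\le(r-1)/8+8(M+r-1)/g,$$
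which proves (11).

Since $g(r-1)\ge nd/(4a)-(r-1)$, it follows that
$$M+2r\ge\frac{nd}{100a}\ge\frac1{200}\min\left\{nd,\frac{(r-1)\mu}{8\epsilon^2}\right\}.$$
By (10), $2r\le100M$. Thus $M\ge c\min\{nd,r\mu/\epsilon^2\}$.

**The term $n\mu\log(1/\epsilon)$.** If $\mu<4$, this term is covered by (10). If $M\ge nd/8$, there is nothing to prove. Assume neither holds.

Choose a uniformly random column, a uniformly random set of $\lceil d/\mu\rceil$ positions in it, and a uniform sign. Put that sign in those positions and zero elsewhere. This matrix has rank one and lies in $\mathcal X_\mu$.

In the run on the zero matrix, at least half of the columns receive at most $2M/n\le d/4$ queries. Each successive query in such a column meets the random set with conditional probability at most $\lceil d/\mu\rceil/(3d/4)\le8/(3\mu)\le2/3$. So the algorithm sees only zeros with probability at least
$$\frac12\Big(1-\frac8{3\mu}\Big)^{2M/n}\ge\frac12e^{-11M/(n\mu)}.$$
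On this event the output does not depend on the sign. For at least one of the two signs, its error is at least $\|X\|_F$. Therefore
$$\mathbb P\big(\|X-\hat X\|_F\ge\|X\|_F\big)\ge\tfrac14e^{-11M/(n\mu)}.$$
Expected error at most $\epsilon\|X\|_F$ now requires $M\ge\frac{n\mu}{11}\log\frac1{4\epsilon}$. Success with probability $9/10$ requires $M\ge cn\mu$. ∎

### 4.3 Proof of Proposition 4

Put $u=\lceil\sqrt n\rceil$, $a=\lceil8\epsilon^2d/\mu\rceil$ and $g=\lfloor d/a\rfloor$, so that $g\ge c\min\{d,\mu/\epsilon^2\}$. Fix $g$ disjoint bands of $a$ rows. Independently choose a uniform band, a uniform set $T$ of $u$ columns, and uniform signs $\xi_j$.

Columns outside $T$ are zero. A column $j\in T$ equals $\xi_j\sqrt\mu$ on the chosen band and $1$ elsewhere. This matrix has rank at most two and lies in $\mathcal X_\mu$. Call an entry *special* if it lies in the chosen band and in a column of $T$.

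Consider a deterministic two-pass algorithm with $M\le g\sqrt n/8$. Its first pass contains a special entry with probability at most $Mu/(ng)\le1/4$.

If it contains none, the second pass is the one that would be chosen if all columns in $T$ were identically $1$. That set depends only on $T$, so it contains at most $M/g$ special entries in expectation. It contains $u/2$ or more with probability at most $1/4$. Thus at least $u/2$ signs go unobserved, on an event of probability at least $1/2$ that depends only on $T$ and the band.

On this event, condition on $T$, the band and the observed signs. This fixes $\hat X$. With probability at least $1/2$, at least half of the unobserved signs differ from the sign of the average of $\hat X$ over the special entries of their column, counting zero as positive. Each such column contributes at least $\mu a$ to the squared error, so
$$\|X-\hat X\|_F^2\ge\mu au/4>\epsilon^2u(d+\mu a)\ge\epsilon^2\|X\|_F^2 .$$
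The algorithm therefore fails with probability at least $1/4$. ∎

## 5 Discussion

With adaptive sampling, coherence affects the cost of finding informative rows and columns. It does not multiply the cost $nr/\epsilon$ of reading them. This is why the product in [10] separates into a sum.

Several questions remain. When $(r/\epsilon)\log(1/\epsilon)>n$, our bounds can differ by a factor $\sqrt{\log(1/\epsilon)}$, which comes from matrix concentration in Lemma 7. For $r=1$, Theorem 1 and the lower bounds for the first two terms still hold, but the construction for $r\mu/\epsilon^2$ needs rank two. The logarithm in the first term is proved necessary for expected error only, and not for constant success probability. Finally, Algorithm 1 uses $O(\log(1/\epsilon))$ passes and Proposition 4 rules out two. We do not know the least number of passes that attains the optimal sample complexity.

## References

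1. A. Bakshi, N. Chepurko, D. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. FOCS 2020. arXiv:1912.04177.
2. R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.
3. R. Bhattacharjee, E. Epperly, C. Musco, A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503.
4. S. Bhojanapalli, P. Jain, S. Sanghavi. Tighter low-rank approximation via sampling the leveraged element. SODA 2015. arXiv:1410.3886.
5. X. Chen, E. Price. Active regression via linear-sample sparsification. COLT 2019. arXiv:1711.10051.
6. A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
7. A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51, 2004.
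8. M. A. Gilles, H. Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344.
9. P. Indyk, A. Vakilian, T. Wagner, D. Woodruff. Sample-optimal low-rank approximation of distance matrices. COLT 2019. arXiv:1906.00339.
10. A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.
11. R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 2005.
12. L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.
13. E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.
14. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
15. Y. Wang, A. Singh. Provably correct algorithms for matrix column subset selection with selectively sampled data. *JMLR* 18. arXiv:1505.04343.

## Appendix A: Proof of Lemma 6

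**(a)** Write $Z_q=\sum_{a\le q}\sigma_au_av_a^T$ and $T=Z-Z_q$. Put $\omega=\|P^\perp Z_q\|_F^2+\|Z_qQ^\perp\|_F^2$ and
$$\Delta=Z_q-PZ_qQ=P^\perp Z_q+PZ_qQ^\perp=P^\perp Z_q+Z_qQ^\perp-P^\perp Z_qQ^\perp .$$
The first decomposition is orthogonal, so $\|\Delta\|_F^2\le\omega$.

Since $Z_qT^T=0$ and $T^TZ_q=0$, only the last term of the second decomposition contributes to $\langle T,\Delta\rangle$. As $\|T\|_2\le\sigma_a$ for $a\le q$,
$$|\langle T,\Delta\rangle|\le\sum_{a\le q}\sigma_a^2\|P^\perp u_a\|_2\|Q^\perp v_a\|_2\le\omega/2 .$$
Thus $\|Z-PZ_qQ\|_F^2\le\|T\|_F^2+2\omega$. On the other hand, $PZ_qQ$ has rank at most $r$, so
$$\|Z-PZ_qQ\|_F^2=\|Z\|_F^2-\|PZQ\|_F^2+\|PZQ-PZ_qQ\|_F^2\ge\|Z\|_F^2-\|PZQ\|_{(r)}^2 .$$
Combining the two bounds proves (a).

**(b)** Put $T=K-K_r$ and $\Delta=Y_r-K_r$, so that $\operatorname{rank}\Delta\le2r$. The inequality $\|Y-Y_r\|_F\le\|Y-K_r\|_F$ expands to $\|\Delta\|_F^2\le2\langle T+E,\Delta\rangle$. This gives both
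$$\|\Delta\|_F\le2\sqrt2\,\big(\|T\|_{(r)}+\|E\|_{(r)}\big)$$
and
$$\|K-Y_r\|_F^2-\|T\|_F^2=\|\Delta\|_F^2-2\langle T,\Delta\rangle\le2\langle E,\Delta\rangle\le2\sqrt2\,\|E\|_{(r)}\|\Delta\|_F .$$
Substituting the first into the second proves (b).

**(c)** Put $\theta=\sigma_r(Y)/4$ and $e=\|E\|_{(r)}$. Let $(\sigma_a,u_a,v_a)$ be the singular triples of $K$, and let $q$ be the number of indices $a\le r$ with $\sigma_a\ge2\theta$.

The matrix $P'^\perp Y=YQ'^\perp=P'^\perp YQ'^\perp$ has spectral norm at most $\theta$. The identities $Kv_a=\sigma_au_a$ and $K^Tu_a=\sigma_av_a$ therefore give
$$\sigma_a\|P'^\perp u_a\|_2\le\theta\|Q'^\perp v_a\|_2+\|Ev_a\|_2,\qquad
\sigma_a\|Q'^\perp v_a\|_2\le\theta\|P'^\perp u_a\|_2+\|E^Tu_a\|_2 .$$
For $a\le q$, adding these and using $\theta\le\sigma_a/2$ yields
$$\sigma_a\big(\|P'^\perp u_a\|_2+\|Q'^\perp v_a\|_2\big)\le2\big(\|Ev_a\|_2+\|E^Tu_a\|_2\big).$$
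Squaring and summing, $\|P'^\perp K_q\|_F^2+\|K_qQ'^\perp\|_F^2\le16e^2$. By (a), $\|K'\|_{(r)}^2\ge\|K_q\|_F^2-32e^2$.

For $q<a\le r$ we have $\sigma_a<2\theta\le\sigma_a(Y)/2$, and hence $\sigma_a\le\sigma_a(Y)-\sigma_a$. Mirsky's inequality gives $\sum_{q<a\le r}\sigma_a^2\le e^2$. This proves the first claim.

For the second, let $t=\|K'-K'_r\|_{(r)}$. Since $\sigma_a(Y)\le4\theta$ for $a\ge r$, Mirsky's inequality gives
$$t\le\Big(\sum_{r<a\le2r}\sigma_a^2\Big)^{1/2}\le\min\{\tau(K),\ 4\sqrt r\,\theta+e\}.$$
By the definition of $k'$,
$$\sqrt{k'-r}\;\theta\le\tau(Y)\le\tau(K)+\|E\|_F\le\tau(K)+\sqrt{k/r}\;e .$$
Using $k'\le k$, we conclude that
$$\sqrt{\tfrac{k'}r}\,t\le t+\sqrt{\tfrac{k'-r}r}\,t\le\tau(K)+4\sqrt{k'-r}\,\theta+\sqrt{\tfrac kr}\,e\le5\tau(K)+5\sqrt{\tfrac kr}\,e .\qquad∎$$

## Appendix B: Proof of Lemma 7

Assume $P,Q\ne0$. By the definitions of $p$, $q$ and $G$, for all $i$ and $j$,
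$$\|Pe_i\|_2^2\le2kp_i,\quad\|Qe_j\|_2^2\le2kq_j,\quad\|e_i^TG\|_2^2\le10p_i,\quad\|Ge_j\|_2^2\le10q_j. \tag{12}$$
The matrices $G$ and $D$ have disjoint supports, so $A^\circ=G^\circ+D^\circ$. The output of Core splits accordingly as $Y_G+Y_D$, and its error is
$$(Y_D-PDQ)-P(G-G^\circ)Q+(Y_G-PG^\circ Q).$$
We bound the three terms in turn, noting that $rk/s^2=\epsilon^2k/r$.

**Rows and columns that are not good.** A bias–variance decomposition, together with (12) and $k\le2s$, gives
$$\mathbb E\|Y_D-PDQ\|_F^2\le\|D-D^\circ\|_F^2+\frac{4k^2}N\|D\|_F^2\le17\|D\|_F^2 .$$

**Bias from zeroing.** Every zeroed entry satisfies $|G_{ij}|\le\sqrt k\,G_{ij}^2/(s\sqrt{p_iq_j})$. For unit vectors $u,v$, (12) gives
$$|u^T(G-G^\circ)v|\le\frac{\sqrt k}{2s}\sum_{i,j}G_{ij}^2\left(\frac{u(i)^2}{p_i}+\frac{v(j)^2}{q_j}\right)\le\frac{10\sqrt k}s .$$
Hence $\|P(G-G^\circ)Q\|_{(r)}^2\le100\,rk/s^2$.

**Fluctuation.** Let $W=G^\circ_{ij}Pe_ie_j^TQ/(p_iq_j)$, where $(i,j)\sim p\otimes q$. By (12), $\|W\|_2\le2s\sqrt k$, and
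$$\mathbb EWW^T\preceq2k\sum_i\frac{\|e_i^TG\|_2^2}{p_i}Pe_ie_i^TP\preceq20kP .$$
Likewise $\mathbb EW^TW\preceq20kQ$.

Put $\lambda=1/(4s\sqrt k)$ and $\Sigma=\lambda N(Y_G-PG^\circ Q)$. Then $\Sigma$ is a sum of $N$ independent copies of $\lambda(W-\mathbb EW)$. Their symmetric dilations act on the direct sum of the ranges of $P$ and $Q$, which has dimension at most $2k$. Each dilation has norm at most $1$, and its second moment has norm at most $20k\lambda^2$.

We apply the trace bound of Appendix C, with $N\le2s^2\ell$ and $2k\le4re^\ell$:
$$\mathbb E\sum_{a:\,\sigma_a(\Sigma)>0}e^{\sigma_a(\Sigma)}\le2k\,e^{20k\lambda^2N}\le4re^{4\ell}.$$
For $x\ge0$ we have $x^2\le32\ell^2+2(x-4\ell)_+^2\le32\ell^2+4e^{x-4\ell}$. Summing over the nonzero values among the top $r$ singular values gives
$$\mathbb E\|\Sigma\|_{(r)}^2\le32r\ell^2+16r\le48r\ell^2 .$$
Consequently,
$$\mathbb E\|Y_G-PG^\circ Q\|_{(r)}^2\le\frac{48r\ell^2}{\lambda^2N^2}\le768\,\frac{rk}{s^2}.$$
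Since $k\ge r$, the three bounds together prove the lemma. ∎

## Appendix C: Some Concentration Inequalities

**Chernoff bounds.** Let $S$ be a sum of independent $[0,1]$-valued random variables. Then $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$. For every $m\ge\mathbb ES$, we have $\mathbb P(S>2m)\le e^{-m/3}$.

**Matrices with independent entries [11].** There is a universal constant $C_0$ with the following property. If $Z$ is a $d\times n$ matrix, $d\le n$, with independent centered entries of magnitude at most $2$, then $\mathbb E\|Z\|_2\le C_0\sqrt n$.

**Trace bound [14].** Let $S_1,\dots,S_N$ be independent centered symmetric random matrices of dimension $m$, with $\|S_t\|_2\le1$. Then
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tS_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{S_t}\Big)\le m\exp\Big(\sum_t\|\mathbb ES_t^2\|_2\Big).$$
The first inequality is [14, Lemma 3.4]. The second follows from $e^x\le1+x+x^2$ on $[-1,1]$. We apply this to symmetric dilations $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$, whose positive eigenvalues are the nonzero singular values of $Z$.
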